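\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fe}{f_{\mathrm{easy}}}
\DeclareMathOperator{\LMO}{LMO}

\title{Can Warm-Up Tune Itself?\\ The Price of Adaptive Scheduling for Norm-Constrained Optimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Riabinin et al.\ derive learning rate warm-up for norm-constrained optimizers on star-convex losses whose curvature grows like a power $\rho>1$ of the suboptimality gap. Their schedule uses the curvature constants. We determine how much of its guarantee survives when these constants are unknown, for schedulers that observe the entire run but cannot undo a step.
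Let $T$ be the step bound of the tuned schedule, at a fixed relative accuracy. For the $\ell_\infty$ and spectral norms, every dimension-free guarantee for such a scheduler is $\Omega(T^\rho)$, even with momentum and randomization. With exact gradients and suitable weight decay, a scheduler that reads only the loss attains $O(T^\rho)$. If $T$ is known to lie in $[T_1,T_2]$, with $T_1$ above an accuracy-dependent threshold, the optimal slowdown in this setting is $\Theta\bigl(\max\{1,T_2/T_1^2\}^{(\rho-1)/(2\rho-1)}\bigr)$.
The exponent $\rho$ persists for convex losses, up to logarithms. Under the weaker Hessian form of the curvature assumption, no dimension-free guarantee valid for all $T$ exists. Allowing a step to be undone restores $O(T)$ in all these cases.
\end{abstract}

\section{Introduction}

We study the minimization of a differentiable loss over a finite-dimensional normed space $(\mathcal X,\|\cdot\|)$,
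\[
f^\star:=\min_{x\in\mathcal X}f(x),
\]
by optimizers built on a linear minimization oracle (LMO):
\begin{equation}\label{eq:update}
x^{t+1}=(1-\lambda\eta^t)x^t+\eta^t\LMO(g^t),\qquad
\LMO(g)\in\operatorname*{arg\,min}_{\|q\|\le1}\langle g,q\rangle .
\end{equation}
Here $\eta^t$ is the learning rate, $\lambda\ge0$ is the weight decay, and $g^t$ is the gradient or a momentum average. The $\ell_\infty$ norm gives signSGD \citep{bernstein} and Lion \citep{lion}. The spectral norm gives Muon \citep{muon} with exact orthogonalization.

\citet{source} explain warm-up for these methods by bounding the curvature at a point with gap $s=f(x)-f^\star$ by
\[
\K(s):=K_0+K_1s+K_\rho s^\rho,\qquad \rho>1 .
\]
Write $\Delta^t:=f(x^t)-f^\star$. Suppose that $f$ is star-convex, $\|x^0\|,\|x^\star\|\le D$, and $\lambda=1/D$. Their Theorem~2 uses the learning rate
\begin{equation}\label{eq:tuned}
\eta^t=\frac{\Delta^t}{8D\,\K(\Delta^t)},
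\end{equation}
which first rises and then falls as a large gap shrinks. We call \eqref{eq:tuned} the \emph{tuned schedule}. Summing its one-step progress (Appendix~\ref{app:descent}) shows that it reaches a gap $\eps\le\Delta^0/2$ in $O(T^\star)$ steps, where
\begin{equation}\label{eq:Tstar}
T^\star:=D^2\Bigl(\frac{K_0}{\eps}+K_1\ln\frac{\Delta^0}{\eps}+K_\rho(\Delta^0)^{\rho-1}\Bigr).
\end{equation}

The constants in \eqref{eq:tuned} are not available in practice. \citet{source} therefore ask whether warm-up can be set automatically during training. They give empirical evidence that it can, using a scheduler that reads the loss and takes a peak learning rate as input. Their theorems, however, assume known constants. This leaves two questions.

\medskip
\textit{(i) Can any scheduler keep the guarantee $O(T^\star)$ without knowing the curvature constants?}

\textit{(ii) If not, how much prior knowledge is needed, and what does imprecise knowledge cost?}
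\medskip

We answer both for exact gradients, an exact LMO, and schedulers that cannot undo a step. The lower bounds below concern the $\ell_\infty$ and spectral norms in sufficiently high dimension. The upper bounds hold in every norm, with $\lambda=1/D$ and no momentum.

\begin{itemize}
\item \textbf{A tight trade-off.} Suppose a scheduler solves one explicit easy problem in $n\ge\Delta^0/\eps$ steps. For every $T$ above a constant multiple of $n^2$, it needs $\Omega\bigl(T(T/n^2)^{\rho-1}\bigr)$ steps on some star-convex problem with $T^\star\le T$ (Theorem~\ref{thm:lower}). A simple scheduler matches this bound (Theorem~\ref{thm:upper}). For the exponent $\rho=2$ fitted by \citet{source}, and fixed $\Delta^0/\eps$, removing all tuning squares the worst-case step bound.

\item \textbf{The price of partial knowledge.} We find the optimal slowdown, up to constants, when $T^\star$ is known to lie in an interval (Corollary~\ref{cor:price}). For $1<\rho\le2$, knowing the peak learning rate within a factor $R$ costs $\Theta(R^{(\rho-1)/(2\rho-1)})$ in the worst case (Corollary~\ref{cor:peak}). At $\rho=2$ this is $R^{1/3}$.

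\item \textbf{Convex losses and Hessian bounds.} The exponent $\rho$ persists for convex losses, up to logarithms (Theorem~\ref{thm:convex}). If $\K$ bounds only the Hessian, the number of steps can grow linearly with the dimension while $T^\star$ stays fixed (Theorem~\ref{thm:hessian}).
\end{itemize}

\section{Related Work}

\textbf{Warm-up and gap-dependent curvature.}
\citet{alimisis} and \citet{liu} bound the Hessian by a function of the gap and derive warm-up for gradient descent. They prove lower bounds for constant and for non-increasing step sizes, respectively. \citet{source} treat LMO methods, and \citet{vaswani} analyze steepest descent when the curvature is affine in the loss. \citet{lobanov} proves oracle lower bounds in the affine case with known constants. Our question is different: the scheduler may warm up in any way it likes, but has to work out how.

\textbf{Lower bounds for untuned methods.}
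The closest work is that of \citet{hubler}. For nonconvex $(L_0,L_1)$-smooth functions, they show that normalized momentum methods with step sizes $\eta/t^a$ pay a factor exponential in $L_1$ when $\eta$ is untuned, and that backtracking avoids it. We borrow their idea of a step that lands high on the loss surface. In their example, recovery is slow because the prescribed later steps are short. Our bounds hold for arbitrary randomized, history-dependent learning rates. This requires a way to force the bad step, and a region that no sequence of learning rates can leave quickly.

\textbf{The price of adaptivity.}
We take this notion from \citet{carmon}; see also \citet{attia} and \citet{khaled}. Their lower bounds rely on sampling noise. With exact gradients, adaptation is usually cheap, either by backtracking \citep{armijo,pedregosa} or, for Euclidean convex problems, without it \citep{malitsky}. Our polynomial price arises with no noise and with $f^\star$ known.

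\textbf{Proof techniques.}
Functions that release one coordinate per step are classical \citep{nesterov}, and smoothed maxima with staggered offsets underlie the non-Euclidean bounds of \citet{guzman}. Our variant does not make the remaining partial derivatives vanish. It gives them the wrong sign, which avoids a logarithmic loss in the smoothing. Our upper bound uses doubling and the Frank--Wolfe view of weight decay \citep{pethick}.

\section{Theoretical Analysis}

\subsection{Assumptions and Scheduler Model}

Fix $\rho>1$, $D>0$, $\Delta^0>0$ and $0<\eps\le\Delta^0/2$, and put $\kappa:=\Delta^0/\eps$. The letters $c,C$ denote positive constants that depend only on $\rho$ and may change between occurrences. The dual norm is $\|\cdot\|_\star$. The first two assumptions are those of \citet{source}.

\begin{assumption}\label{as:star}
There is a minimizer $x^\star$ such that $f(x^\star+b(x-x^\star))-f^\star\le b\,(f(x)-f^\star)$ for all $x$ and all $b\in[0,1]$.
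\end{assumption}

\begin{assumption}\label{as:smooth}
There are $K_0,K_1,K_\rho\ge0$ such that, for all $x,x'\in\mathcal X$,
\[
\|\nabla f(x)-\nabla f(x')\|_\star\le\K(f(x)-f^\star)\,\|x-x'\|.
\]
\end{assumption}

\begin{assumption}\label{as:init}
We have $\|x^0\|,\|x^\star\|\le D$ and $f(x^0)-f^\star=\Delta^0$.
\end{assumption}

Let $\F(T)$ be the set of instances $(f,x^0)$ that satisfy Assumptions~\ref{as:star}--\ref{as:init} with constants for which $T^\star\le T$. We omit $x^0$ from the notation. Assumption~\ref{as:smooth} at $x=x^\star$ gives $\Delta^0\le2K_0D^2$, so $T^\star\ge\kappa/2$.

\begin{definition}\label{def:scheduler}
A \emph{scheduler} runs \eqref{eq:update} with a fixed $\lambda\ge0$ and a fixed rule for ties in the LMO. At time $t$ it chooses $\eta^t\ge0$ with $\lambda\eta^t\le1$, and
\[
g^t=\sum_{j\le t}\omega_{t,j}\nabla f(x^j),\qquad \omega_{t,j}\ge0,\quad\omega_{t,t}>0 .
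\]
These choices are measurable functions of a random seed, the iterates $x^0,\dots,x^t$, and the values and derivatives of $f$ at them. They may also depend on $\mathcal X,\rho,D,\Delta^0,\eps,\lambda$ and $f^\star$. We write $\tau(f):=\inf\{t:\Delta^t\le\eps\}$.
\end{definition}

This covers the momentum rules of Lion and Muon started from zero, predetermined schedules, and loss-driven rules such as Algorithm~1 of \citet{source}. It also covers rules that estimate the curvature from past gradients or Hessians. It excludes evaluating a trial point and then discarding it.

We say that $\mathcal X$ is a \emph{sign or spectral space of size $d$} if $d\ge3$ and $\mathcal X$ is either $\R^d$ with the $\ell_\infty$ norm or $\R^{d\times d}$ with the spectral norm.

\subsection{Lower Bound for Every Scheduler}

A scheduler can avoid trouble by moving very slowly. The lower bound is therefore a trade-off between speed on an easy problem and speed on a harder one.

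\begin{theorem}\label{thm:lower}
Let $\mathcal X$ be a sign or spectral space of size $d$, and let $\lambda\ge0$. There is a convex instance $\fe\in\F(180\kappa)$ with the following property. Suppose that a scheduler and an integer $n\ge\kappa$ satisfy
\begin{equation}\label{eq:fast}
\Pr[\tau(\fe)\le n]\ge1/2 .
\end{equation}
Then for every $T\ge Cn^2$ there is $f\in\F(T)$ such that, with probability at least $3/8$,
\[
\tau(f)\ge\min\Bigl\{d,\;c\,T\Bigl(\frac{T}{n^2}\Bigr)^{\rho-1}\Bigr\}.
\]
\end{theorem}

\textbf{Discussion of Theorem~\ref{thm:lower}.}
\begin{itemize}
\item \textbf{Answer to question (i).} Fix $\kappa$. Suppose a scheduler guarantees $\mathbb E\tau(f)\le G(T)<\infty$ on $\F(T)$, for all $T$ and in all dimensions. By Markov's inequality, \eqref{eq:fast} holds with an $n$ that does not depend on $d$. Hence $G(T)=\Omega(T^\rho)$.

\item \textbf{Mechanism.} A run that finishes in $n$ steps must jump over a slab of width about $D/n$. We hide a wall in that slab, and the jump multiplies the gap by about $B=T/n^2$. At the new height, the permitted ratio of curvature to gap is larger by $B^{\rho-1}$. We use this room to build a chain of about $TB^{\rho-1}$ coordinates that can only be turned around one at a time. After the jump, even full knowledge of $f$ does not help the scheduler.

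\item \textbf{Weight decay is not the cause.} The theorem includes $\lambda=0$. A tuned schedule without weight decay also solves the hard instances in $O(T)$ steps (Appendix~\ref{app:nodecay}).
\end{itemize}

\section{Convex and Hessian Extensions}

The hard instance in Theorem~\ref{thm:lower} is only star-convex. Convexity does not change the exponent of $T$.

\begin{theorem}\label{thm:convex}
In the setting of Theorem~\ref{thm:lower}, suppose \eqref{eq:fast} holds for an integer $n\ge\kappa$. For every $T\ge3$ with $T/\ln T\ge C\kappa n^2$, there is a convex $f\in\F(T)$ such that, with probability at least $3/8$,
\[
\tau(f)\ge\min\Bigl\{d,\;c\Bigl(\frac{T}{\kappa n^2\ln T}\Bigr)^{\rho}\Bigr\}.
\]
\end{theorem}

Assumption~\ref{as:smooth} compares arbitrarily distant points, so it limits the height of a single loss spike. The local condition below does not. It is the analogue, in a general norm, of the condition of \citet{liu}.

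\begin{assumption}\label{as:hess}
The function $f$ is $C^2$ and $\|\nabla^2f(x)\|\le\K(f(x)-f^\star)$ for all $x$, in the operator norm from $\|\cdot\|$ to $\|\cdot\|_\star$.
\end{assumption}

\begin{theorem}\label{thm:hessian}
In the setting of Theorem~\ref{thm:lower}, suppose \eqref{eq:fast} holds for an integer $n\ge\kappa$. There is an instance satisfying Assumptions~\ref{as:star}, \ref{as:init} and~\ref{as:hess} with $T^\star\le Cn^2$ such that $\tau(f)\ge d$ with probability at least $3/8$. It has the same constants $K_0$ and $K_1$ as $\fe$.
\end{theorem}

\textbf{Discussion of Theorems~\ref{thm:convex} and~\ref{thm:hessian}.}
\begin{itemize}
\item \textbf{The norm matters.} Take a convex $f$, the Euclidean norm, $\lambda=0$ and $g^t=\nabla f(x^t)$. A classical bound \citep[Section~3.2]{nesterov} states that $\min_{j\le t}\Delta^j$ is at most the largest gap within distance
\[
\delta_t=\frac{\|x^0-x^\star\|^2+\sum_{j\le t}(\eta^j)^2}{2\sum_{j\le t}\eta^j}
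\]
of $x^\star$. Under Assumption~\ref{as:smooth}, that gap is at most $K_0\delta_t^2/2$. The untuned rule $\eta^t=D/\sqrt{t+1}$ thus needs $O(T\ln^2(2T))$ steps. So the polynomial penalty of Theorem~\ref{thm:convex} separates sign and spectral descent from normalized gradient descent.

\item \textbf{The two forms of the assumption behave differently.} The tuned schedule takes $O(T^\star)$ steps under either one (Appendix~\ref{app:descent}). Without tuning, Assumption~\ref{as:smooth} still permits a polynomial guarantee, as we show next. Assumption~\ref{as:hess} permits no dimension-free guarantee valid for all $T^\star$.
\end{itemize}

\section{An Optimal Scheduler with Adaptive Warm-Up}

\subsection{The Scheduler}

Every instance in $\F(T)$ satisfies $D^2\K(s)\le Tk(s)$ for the known function
\[
k(s):=\eps+\frac{s}{\ln\kappa}+\frac{s^\rho}{(\Delta^0)^{\rho-1}} .
\]
It is therefore enough to guess the single number $T$. Algorithm~\ref{alg} doubles its guess $M$ whenever a step makes too little progress. The second term in its denominator keeps successive loss spikes from compounding.

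\begin{algorithm}[ht]
\caption{Warm-up with a doubling guess}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $\rho,D,\eps,f^\star,x^0$ and a real number $n\ge\kappa$. Set $M\gets n$.
\For{$t=0,1,2,\dots$}
\State $\displaystyle \eta^t\gets\frac{D\Delta^t}{4Mk(\Delta^t)+n(\Delta^t)^2/\Delta^0}$
\State take the step \eqref{eq:update} with $\lambda=1/D$ and $g^t=\nabla f(x^t)$
\If{$\Delta^{t+1}>(1-\eta^t/(2D))\Delta^t$} \Comment{the step fails}
\State $M\gets2M$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
In any norm, let $T\ge n\ge\kappa$ and $f\in\F(T)$.
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg} satisfies $\tau(f)\le CT(1+T/n^2)^{\rho-1}$.
\item[(b)] If $K_\rho=0$ and the last term of $k$ is deleted, then $\tau(f)\le CT\ln(2+T/n^2)$.
\item[(c)] If each failed step is also undone by resetting $x^{t+1}\gets x^t$, then $\tau(f)\le CT$, counting failed steps. This part remains true with Assumption~\ref{as:hess} in place of Assumption~\ref{as:smooth}.
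\end{enumerate}
\end{theorem}

\textbf{Discussion of Theorem~\ref{thm:upper}.}
\begin{itemize}
\item \textbf{Tightness.} Part (a) matches Theorem~\ref{thm:lower} in both $T$ and $n$. It solves $\fe$ in $O(n)$ steps, because $\fe\in\F(180n)$.
\item \textbf{Source of the penalty.} By (b), the polynomial penalty comes from the superlinear term, which is also the term that produces warm-up in \eqref{eq:tuned}. Part (c) is ordinary backtracking and lies outside Definition~\ref{def:scheduler}. It shows that one saved checkpoint removes the penalty.
\end{itemize}

\subsection{The Price of Partial Knowledge}

In this subsection $\lambda=1/D$, and
\[
\alpha:=\frac{\rho-1}{2\rho-1}.
\]
Fix the $\ell_\infty$ or the spectral geometry. In size $d$, take the infimum of the numbers $P\ge1$ for which one scheduler satisfies $\mathbb E\tau(f)\le PT$ for all $T\in[T_1,T_2]$ and all $f\in\F(T)$. Let $P(T_1,T_2)$ be the supremum of this quantity over $d$.

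\begin{corollary}\label{cor:price}
For $180\kappa\le T_1\le T_2$,
\[
c\max\{1,T_2/T_1^2\}^{\alpha}\le P(T_1,T_2)\le C\max\{1,T_2/T_1^2\}^{\alpha}.
\]
\end{corollary}

Adaptation thus costs a constant factor exactly when $T_2=O(T_1^2)$. In practice, prior knowledge usually takes the form of a peak learning rate. For the tuned schedule this is
\[
\mathrm{lr}:=\max_{\eps\le s\le\Delta^0}\frac{s}{8D\K(s)} .
\]

\begin{corollary}\label{cor:peak}
Let $1<\rho\le2$, $R\ge1$ and $\bar\eta>0$. Consider the instances that satisfy Assumptions~\ref{as:star}--\ref{as:init} with constants for which $\mathrm{lr}\in[\bar\eta/R,\bar\eta]$.
\begin{enumerate}
\item[(a)] In any norm, one scheduler achieves $\tau(f)\le CR^\alpha T^\star$ on all of them.
\item[(b)] Let $\eps=\Delta^0/2$ and $\bar\eta=D/480$. In a sufficiently large sign or spectral space, any guarantee $\mathbb E\tau(f)\le PT^\star$ on all of them, with $P\ge1$, has $P\ge cR^\alpha$.
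\end{enumerate}
\end{corollary}

These corollaries answer question (ii). For $\rho\le2$, the duration of warm-up can be found at constant cost once the peak is given, while uncertainty about the peak has a polynomial worst-case price. This supports the choice of \citet{source} to take the peak as an input. Part (a) is proved for Algorithm~\ref{alg}, and we make no such claim for their scheduler.

\section{Conclusion}

For sign and spectral optimizers under superlinear gap-dependent curvature, the dimension-free guarantee of tuned warm-up cannot be recovered by watching the run and adjusting the learning rate. We found the optimal slowdown, up to constants, for star-convex losses with weight decay $1/D$. The lower bounds are worst-case statements that use high dimension and an exact LMO. We have not determined the exact trade-off for convex losses, or the price for star-convex losses in the Euclidean norm.

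\appendix

\section{The Easy Instance and the Trap}\label{app:trap}

\paragraph{Reductions.}
Rescaling the argument and the values of $f$, together with $D,\Delta^0,\eps,\lambda$ and the learning rates, leaves $\kappa$ and $T^\star$ unchanged. For the lower bounds we may therefore take
\[
D=6,\qquad \Delta^0=4,\qquad \eps\le2,\qquad f^\star=0 .
\]

We construct functions on $(\R^d,\ell_\infty)$. Gradients are measured in $\ell_1$ and Hessians in the $\ell_\infty\to\ell_1$ norm. We use only two facts about the LMO: its entries lie in $[-1,1]$, and its $i$th entry is $-\operatorname{sign}g_i$ when $g_i\ne0$.

For the spectral norm, apply the same function to the diagonal of the matrix, with $x^0$ and $x^\star$ diagonal. All assumptions transfer, because $\|\operatorname{diag}X\|_\infty\le\|X\|_{\rm op}$ and the nuclear norm of a diagonal matrix is the $\ell_1$ norm of its diagonal. Every $g^t$ is then diagonal. A minimizer of $\sum_i g_{ii}Q_{ii}$ over $\|Q\|_{\rm op}\le1$ has $|Q_{ii}|\le1$ and attains $-\sum_i|g_{ii}|$, so its diagonal satisfies the two facts above. The proofs thus cover both geometries.

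\paragraph{The easy instance.}
Let $\phi''$ be a $C^\infty$ probability density supported in $[0,1]$, symmetric about $1/2$ and bounded by $2$. Set $\phi(z)=\int(z-s)_+\phi''(s)\,ds$. Then $\phi$ is convex, $0\le\phi'\le1$, and
\[
\phi(z)=0\ \ (z\le0),\qquad \phi(z)=z-\tfrac12\ \ (z\ge1),\qquad \phi(z)\ge z-\tfrac12\ \ (z\in\R).
\]
Take $x^0=0$ and $x^\star=-(1,\dots,1,6)$. Write $x-x^\star=(u,v)\in\R^{d-1}\times\R$, and define
\[
y:=u_1,\qquad \xi:=v-y-\frac1{d-1}\sum_{i=1}^{d-1}u_i,\qquad \fe:=\phi(\xi)+\phi(y).
\]
This function is convex, nonnegative and zero at $x^\star$. Since $\|\nabla\xi\|_1=3$, its Hessian has norm at most $20$. Along the line $x(a):=a(1,\dots,1,-1)$ we have $y=1+a$ and $\xi=4-3a$. For $0\le a<1$ this gives
\begin{equation}\label{eq:line}
\fe(x(a))=4-2a>2,\qquad \nabla\fe(x(a))=\Bigl(-\tfrac1{d-1},\dots,-\tfrac1{d-1},1\Bigr).
\end{equation}
With $K_0=20$ and $K_1=K_\rho=0$ we get $T^\star=720/\eps=180\kappa$.

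\paragraph{The chain.}
For $2\le N\le d-1$, put
\[
s_1:=u_1,\qquad s_i:=2u_i-u_{i-1}\ \ (2\le i\le N),\qquad S:=\max_{i\le N}s_i .
\]
For $\beta>0$ and weights $\pi_i>0$ with $\sum_i\pi_i\le1$, the function $g=\beta^{-1}\ln\sum_i\pi_ie^{\beta s_i}$ is convex and satisfies
\begin{equation}\label{eq:softmax}
S-\beta^{-1}\ln\frac1{\min_i\pi_i}\le g\le S,\qquad \|\nabla g\|_1\le3,\qquad\|\nabla^2g\|\le9\beta .
\end{equation}
Indeed, under the probabilities $p_i\propto\pi_ie^{\beta s_i}$, its gradient is the mean of the vectors $\nabla s_i$ and its Hessian is $\beta$ times their covariance. Each of these vectors has $\ell_1$ norm at most $3$.

Let $m_\beta$ be this function for $\pi_i=3^{i-N-1}$. Its key property is that, for $j\le N$,
\begin{equation}\label{eq:sign}
u_1=\dots=u_j\quad\Longrightarrow\quad \partial_i m_\beta(u)<0\ \text{ for all }i<j .
\end{equation}
To see this, note that $s_1=\dots=s_j$. For $i<j$ we therefore have $p_{i+1}=3p_i$, and $\partial_im_\beta\le2p_i-p_{i+1}<0$.

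\paragraph{The trap.}
Put $h:=1/(40n)$ and divide $[1,2)$ into $4n$ cells $[\theta,\theta+10h)$.

\begin{definition}
A smooth function $f$ with minimum value $0$ is an \emph{$N$-trap at $\theta$} if it has the following properties.
\begin{enumerate}
\item[(T1)] It equals $\fe$ in a neighborhood of each point $x(a)$ with $1\le1+a<\theta$.
\item[(T2)] There are $\mu,\beta>0$ such that, at every point with $y\ge\theta+10h$ and $\|u\|_\infty\le y$,
\[
f>2\qquad\text{and}\qquad\nabla f=\phi'(\xi)\nabla\xi+\mu\nabla m_\beta .
\]
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:trap}
If a scheduler satisfies \eqref{eq:fast}, there is a cell $[\theta,\theta+10h)$ such that every $N$-trap $f$ at $\theta$ has $\Pr[\tau(f)\ge N+1]\ge3/8$.
\end{lemma}

\begin{proof}
For any run, define $a^0=0$ and $a^{t+1}=(1-\lambda\eta^t)a^t+\eta^t$. By induction, $1-\lambda a^{t+1}=(1-\lambda\eta^t)(1-\lambda a^t)\ge0$, so $a^t$ is non-decreasing. Also by induction, $\|x^t\|_\infty\le a^t$.

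Call $u_i$ \emph{unturned at time $t$} if $\partial_if(x^j)<0$ for all $j<t$. In that case $g_i^j<0$ for all $j<t$, whatever the momentum weights. Hence $u_i^t=1+a^t$.

\emph{Step 1: some cell is skipped.}
Run the scheduler on $\fe$, and let $t_1$ be the first time with $a^t\ge1$. By \eqref{eq:line} and induction, $x^t=x(a^t)$ for $t\le t_1$, and $t_1\le\tau(\fe)$. If $\tau(\fe)\le n$, the numbers $1+a^t$ with $t<t_1$ occupy at most $n$ of the $4n$ cells.

Averaging over the cells, we find a fixed cell $[\theta,\theta+10h)$ such that, with probability at least $\frac12\cdot\frac34$, we have $t_1\le n$ and this cell is unoccupied. Fix a seed in this event. Let $t_0$ be the first time with $1+a^t\ge\theta$. Then $1+a^{t_0}\ge\theta+10h$, and in particular $t_0\ge1$.

\emph{Step 2: recovery is slow.}
Run the scheduler on $f$ with the same seed. By (T1), the two runs agree up to and including $x^{t_0}$. Thus $f(x^t)>2$ for $t<t_0$, and $u_1,\dots,u_N$ are unturned at time $t_0$. From now on $a^t$ refers to the run on $f$.

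Suppose that $u_1,\dots,u_j$ are unturned at a time $t\ge t_0$, where $1\le j\le N$. They all equal $y^t=1+a^t\ge\theta+10h$, and $\|u^t\|_\infty\le1+a^t=y^t$. So (T2) applies and $f(x^t)>2$. We have $\phi'(\xi)\partial_i\xi\le0$ for every coordinate $u_i$, so \eqref{eq:sign} gives $\partial_if(x^t)<0$ for $i<j$. Hence $u_1,\dots,u_{j-1}$ are unturned at time $t+1$.

Applying this for $j=N,\dots,1$ shows that $f(x^t)>2\ge\eps$ for all $t\le t_0+N-1$.
\end{proof}

To verify Assumption~\ref{as:smooth} we use the quantity
\[
L_g(x):=\sup_{x'\ne x}\frac{\|\nabla g(x')-\nabla g(x)\|_1}{\|x'-x\|_\infty}.
\]
It is subadditive in $g$ and is at most $\sup\|\nabla^2g\|$. Moreover,
\begin{equation}\label{eq:far}
L_g(x)\le\delta^{-1}\sup\|\nabla g\|_1\quad\text{if $\nabla g$ vanishes within distance $\delta$ of $x$.}
\end{equation}

\section{Proofs of the Lower Bounds}

Throughout this section, $\theta$ is given by Lemma~\ref{lem:trap} and $B\ge10$ is a parameter. Each hard instance has the form $f=\fe+w+r$, where $w$ is the wall and $r$ contains the chain.

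\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Step 1: construction.}
Define the smooth, nonnegative, non-decreasing functions
\[
\chi(z):=\phi(z)-\phi(z-1),\qquad \sigma(z):=\phi(z)-\phi(z-6).
\]
Both vanish for $z\le0$. We have $\chi=1$ on $[2,\infty)$, $\sigma=6$ on $[7,\infty)$, and $\sigma(z)=z-\frac12$ on $[1,6]$.

Let $F$ be smooth and non-decreasing, with $F(y)=0$ for $y\le\theta$ and $F(y)=B-1$ for $y\ge\theta+2h$. Let $m:=m_{3N}$. Since $\ln3<3/2$, \eqref{eq:softmax} gives $S-\frac12\le m\le S$. Set
\begin{equation}\label{eq:hard}
w:=yF(y),\qquad r:=2B\,\chi\Bigl(\frac{y-\theta}{h}-3\Bigr)\,y\,\sigma\Bigl(\frac{2m}{y}\Bigr),
\end{equation}
where $r:=0$ for $y\le\theta+3h$. Then $f=\fe+w+r$ is smooth and nonnegative, with $f(x^\star)=0$ and $f(x^0)=4$.

\paragraph{Step 2: star-convexity.}
It suffices to show that $w(bu)/b$ and $r(bu)/b$ are non-decreasing in $b>0$. Both vanish if $y\le0$, so let $y>0$. The first equals $yF(by)$. For the second, note that
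\[
\frac{m(bu)}b=\frac{m(bu)-m(0)}b+\frac{m(0)}b
\]
is non-decreasing, because $m$ is convex and $m(0)\le0$. So $r(bu)/b$ is a product of nonnegative non-decreasing factors.

\paragraph{Step 3: $f$ is an $N$-trap.}
Property (T1) is immediate. At a point as in (T2), we have $1\le y\le S\le3y$, so $2m/y\in[1,6]$. On this closed interval $\sigma(z)=z-\frac12$ and $\sigma'(z)=1$. The value and gradient of $f$ at the point therefore agree with those of
\[
\phi(\xi)+\bigl(y-\tfrac12\bigr)+(B-1)y+(4Bm-By)=\phi(\xi)+4Bm-\tfrac12 .
\]
This exceeds $2$, because $m\ge\frac12$.

\paragraph{Step 4: derivatives of $r$.}
On $\{y\ge1\}$, put $z:=2m/y$ and $H:=y\sigma(z)$. Differentiation gives
\begin{align*}
\nabla H&=(\sigma(z)-z\sigma'(z))\nabla y+2\sigma'(z)\nabla m,\\
\nabla^2H&=\frac{\sigma''(z)}{y}(2\nabla m-z\nabla y)(2\nabla m-z\nabla y)^\top+2\sigma'(z)\nabla^2m .
\end{align*}
Both $\sigma'$ and $\sigma''$ vanish outside $[0,7]$. By \eqref{eq:softmax}, $\|\nabla H\|_1\le C$ and $\|\nabla^2H\|\le CN$. The cutoff in $r$ varies only where $1\le y\le2$, and there $0\le H\le12$. Hence, on all of $\R^d$,
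\begin{equation}\label{eq:rbounds}
\|\nabla r\|_1\le CBn,\qquad\|\nabla^2r\|\le CB(n^2+N).
\end{equation}

\paragraph{Step 5: Assumption~\ref{as:smooth}.}
Choose $F(y)=(B-1)\chi((y-\theta)/h)$. Then $\|\nabla w\|_1\le CBn$ and $\|\nabla^2w\|\le CBn^2$ everywhere. We bound $L_f(x)$ in three regions.
\begin{itemize}
\item If $y\le\frac34$, then $\nabla(w+r)$ vanishes within distance $\frac14$ of $x$. By \eqref{eq:far}, $L_f(x)\le CBn$.
\item If $\frac34<y\le\theta+2h$, then $\nabla r$ vanishes within distance $h$ of $x$, so $L_f(x)\le CBn^2$. Here $f(x)\ge\phi(y)\ge\frac14$.
\item If $y>\theta+2h$, the Hessian bounds give $L_f(x)\le CB(n^2+N)$. Here $f(x)\ge w\ge B/2$.
\end{itemize}
So Assumption~\ref{as:smooth} holds with
\[
K_0=CBn,\qquad K_1=0,\qquad K_\rho=C(Bn^2+NB^{1-\rho}).
\]

\paragraph{Step 6: parameters.}
Take $N=\min\{d-1,\lfloor n^2B^\rho\rfloor\}$. Since $4/\eps=\kappa\le n$, we get $T^\star\le C_1Bn^2$ for a constant $C_1$ depending only on $\rho$. Set $B=T/(C_1n^2)$, which is at least $10$ when $T\ge10C_1n^2$. Then $f\in\F(T)$. By Lemma~\ref{lem:trap}, with probability at least $3/8$,
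\[
\tau(f)\ge N+1\ge\min\{d,n^2B^\rho\}=\min\bigl\{d,\;C_1^{-\rho}\,T(T/n^2)^{\rho-1}\bigr\}.
\]
This proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:convex}}

\paragraph{Step 1: construction.}
Define
\[
Z:=\frac{S-\theta}h,\qquad
\hat\ell:=\frac1{\ln N}\ln\Bigl(\frac1N\sum_{i=1}^N e^{(s_i-\theta)(\ln N)/h}\Bigr),\qquad
\hat m:=\frac{m_{3N/h}-\theta}h .
\]
By \eqref{eq:softmax}, $Z-1\le\hat\ell\le Z$ and $Z-\frac12\le\hat m\le Z$. Both $\hat\ell$ and $\hat m$ are convex, with gradients of norm at most $3/h$. Their Hessians have norms at most $9h^{-2}\ln N$ and $27h^{-2}N$, respectively. Set
\[
V:=\frac{\phi(y)}B+\phi(\hat\ell),\qquad w:=B\phi(\hat\ell),\qquad r:=B\phi(2\hat m-6-V).
\]
The function $\Phi(a,b):=a+\phi(b-a)$ is convex and non-decreasing in each argument. Hence
\[
f=\fe+w+r=\phi(\xi)+B\,\Phi(V,2\hat m-6)
\]
is convex and nonnegative. We have $w=0$ where $Z\le0$ and $r=0$ where $Z\le3$. In particular, $f(x^\star)=0$ and $f(x^0)=4$.

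\paragraph{Step 2: $f$ is an $N$-trap.}
On the line $x(a)$ we have $S=y$, which gives (T1). If $y\ge\theta+10h$, then $Z\ge10$ and $\phi(y)\le S\le2+hZ$. Since $B\ge10$ and $h\le1/40$,
\[
V\le\frac{2+Z/40}{10}+Z-\frac12\le1.1Z,\qquad 2\hat m-6-V\ge0.9Z-7>1 .
\]
Near such a point, $f=\phi(\xi)+B(2\hat m-\frac{13}2)$. This gives (T2).

\paragraph{Step 3: constants.}
The chain rule gives, everywhere,
\[
\|\nabla^2w\|\le CBn^2\ln N,\qquad\|\nabla r\|_1\le CBn,\qquad\|\nabla^2r\|\le CBn^2N .
\]
If $Z\le2$ at $x$, then $\nabla r$ vanishes within distance $h/3$ of $x$, so $L_f(x)\le CBn^2\ln N$. If $Z>2$, then $f(x)\ge w\ge B/2$ and $L_f(x)\le CBn^2N$. So Assumption~\ref{as:smooth} holds with
\[
K_0=CBn^2\ln N,\qquad K_1=0,\qquad K_\rho=Cn^2NB^{1-\rho}.
\]
Take $N=\min\{d-1,\lfloor B^\rho\rfloor\}$. Then $T^\star\le C_2\kappa n^2B\ln B$ for some $C_2\ge1$ depending only on $\rho$. Set $B=T/(C_2\kappa n^2\ln T)$. The hypothesis on $T$ ensures $10\le B\le T$, so $T^\star\le T$. Lemma~\ref{lem:trap} gives $\tau(f)\ge\min\{d,B^\rho\}$ with probability at least $3/8$. \qed

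\subsection{Proof of Theorem~\ref{thm:hessian}}

Use \eqref{eq:hard} with a different wall. Let $q:=2/(\rho-1)$ and define
\[
Y(y):=1-(1-B^{-1/q})\,\chi\Bigl(\frac{y-\theta}h\Bigr),\qquad F:=Y^{-q}-1 .
\]
This $F$ is smooth and rises from $0$ to $B-1$ on $[\theta,\theta+2h]$. Steps 1--4 of the proof of Theorem~\ref{thm:lower} therefore apply.

We have $0<Y\le1$, $|Y'|\le Cn$ and $|Y''|\le Cn^2$, uniformly in $B$. Since $q+2=q\rho$,
\[
|F'|+|F''|\le Cn^2Y^{-q-2}=Cn^2(1+F)^\rho .
\]
The second derivative $2F'+yF''$ of $w$ is supported in $1\le y\le2$. There $f\ge\frac12+F\ge(1+F)/2$. Hence $\|\nabla^2w\|\le Cn^2f^\rho$ everywhere. The Hessian of $r$ is supported where $f\ge B/2$, so \eqref{eq:rbounds} gives
\[
\|\nabla^2f\|\le20+C\bigl(n^2+NB^{1-\rho}\bigr)f^\rho .
\]
Take $N=d-1$ and $B=\max\{10,d^{1/(\rho-1)}\}$. Assumption~\ref{as:hess} then holds with $K_0=20$, $K_1=0$ and $K_\rho=Cn^2$. As $\kappa\le n$, we have $T^\star\le Cn^2$. Lemma~\ref{lem:trap} completes the proof. \qed

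\section{Proofs of the Upper Bounds and Corollaries}

\subsection{Descent Estimates and the Tuned Schedule}\label{app:descent}

The first lemma is the standard Frank--Wolfe estimate. \citet{source} use it with a different constant.

\begin{lemma}\label{lem:step}
Let Assumptions~\ref{as:star}--\ref{as:init} hold. Run \eqref{eq:update} with $\lambda=1/D$, $g^t=\nabla f(x^t)$ and learning rates in $[0,D]$. With $\gamma:=\eta^t/D$,
\begin{equation}\label{eq:step}
\Delta^{t+1}\le(1-\gamma)\Delta^t+2\gamma^2D^2\K(\Delta^t).
\end{equation}
The same holds with Assumption~\ref{as:hess} in place of Assumption~\ref{as:smooth}, provided $0<\gamma\le\Delta^t/(4D^2\K(\Delta^t))$.
\end{lemma}

\begin{proof}
The iterates stay in the ball of radius $D$. Write $x^{t+1}=x^t+\gamma e$, where $e=D\LMO(g^t)-x^t$ has norm at most $2D$. By the definition of the LMO and star-convexity,
\[
\langle\nabla f(x^t),e\rangle\le\langle\nabla f(x^t),x^\star-x^t\rangle\le-\Delta^t .
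\]
Integrating Assumption~\ref{as:smooth} along the step gives \eqref{eq:step}.

Under Assumption~\ref{as:hess}, the function $b\mapsto f(x^t+be)$ initially decreases. Suppose it first returns to $f(x^t)$ at some $b\in(0,\gamma]$. Up to that point the Hessian is bounded by $\K(\Delta^t)$, so
\[
0\le-b\Delta^t+2b^2D^2\K(\Delta^t)\le-b\Delta^t/2,
\]
a contradiction. The Hessian bound therefore holds along the whole step, and \eqref{eq:step} follows.
\end{proof}

\begin{lemma}\label{lem:count}
Let $\psi$ be a nonzero nonnegative combination of $1,s,s^2,s^\rho$. Suppose that $J$ consecutive steps satisfy $\eps<\Delta^t\le\bar\Delta$ and $\Delta^{t+1}\le\Delta^t-(\Delta^t)^2/\psi(\Delta^t)$. Then
\[
J\le C\int_{\eps/2}^{\bar\Delta}\frac{\psi(s)}{s^2}\,ds .
\]
\end{lemma}

\begin{proof}
For $s=\Delta^t$, put $s'=s-s^2/(2\psi(s))$. Then $s'\ge\Delta^{t+1}$, and $s'\ge s/2$ because $\Delta^{t+1}\ge0$. The intervals $(s',s]$ are thus disjoint and lie in $[\eps/2,\bar\Delta]$. Each contributes at least $\psi(s/2)/(2\psi(s))\ge2^{-1-\max\{2,\rho\}}$ to the integral.
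\end{proof}

Under Assumption~\ref{as:smooth} or Assumption~\ref{as:hess}, integration along the segment from $x^\star$ to $x^t$ gives $\Delta^t\le2D^2\K(\Delta^t)$. In the second case we use that the gap on this segment is at most $\Delta^t$, by star-convexity. The tuned schedule \eqref{eq:tuned} therefore has $\gamma\le1/4$. Lemmas~\ref{lem:step} and~\ref{lem:count}, with $\psi=16D^2\K$ and $\bar\Delta=\Delta^0$, show that it takes at most $CT^\star$ steps.

\subsection{Proof of Theorem~\ref{thm:upper}}

Put $\psi_M(s):=4Mk(s)+ns^2/\Delta^0$, so that $\gamma=\Delta^t/\psi_M(\Delta^t)$. Since $M\ge n\ge\kappa$, we have $\psi_M(s)\ge4\Delta^0+s^2/\Delta^0\ge4s$. Thus $\gamma\le1/4$, and Lemma~\ref{lem:step} gives
\begin{equation}\label{eq:stepk}
\Delta^{t+1}\le(1-\gamma)\Delta^t+2\gamma^2Tk(\Delta^t).
\end{equation}

\paragraph{Step 1: the guesses.}
If $M\ge T$, the last term of \eqref{eq:stepk} is at most $\gamma\Delta^t/2$, and the step does not fail. So $M$ takes $J\le2+\log_2(T/n)$ values, and their sum is at most $4T$. At most one step fails for each value.

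\paragraph{Step 2: the spikes.}
By the inequality of arithmetic and geometric means, $\psi_M(s)^2\ge16Mn\,k(s)s^2/\Delta^0$. A failed step therefore raises the gap by at most
\[
2\gamma^2Tk(\Delta^t)\le\frac{T\Delta^0}{8Mn}.
\]
No other step raises it. Summing over $M=n,2n,4n,\dots$ gives $\Delta^t\le Q\Delta^0$ for all $t$, where $Q:=1+T/n^2$.

\paragraph{Step 3: counting.}
The successful steps with a given $M$ are consecutive. By Lemma~\ref{lem:count} with $\psi=2\psi_M$, their number before time $\tau(f)$ is at most
\begin{equation}\label{eq:epoch}
C\int_{\eps/2}^{Q\Delta^0}\frac{\psi_M(s)}{s^2}\,ds
\le C\Bigl[M\Bigl(2+\frac{\ln(2Q\kappa)}{\ln\kappa}+\frac{Q^{\rho-1}}{\rho-1}\Bigr)+nQ\Bigr].
\end{equation}
We have $Jn\le4T$. Since $T/n\le nQ$, we also have $J\le Cn(1+\ln Q)$. Hence
\[
J\le JnQ=Jn+JT/n\le CT(1+\ln Q).
\]
Summing \eqref{eq:epoch} over $M$ and adding the failed steps gives
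\[
\tau(f)\le CT\bigl(1+\ln Q+Q^{\rho-1}\bigr)\le CTQ^{\rho-1},
\]
which is (a). In case (b), the term $Q^{\rho-1}$ is absent from \eqref{eq:epoch}, and the same sum gives $CT(1+\ln Q)$.

In case (c) the gap never exceeds $\Delta^0$, so \eqref{eq:epoch} applies with $Q$ replaced by $1$. Each value of $M$ then accounts for at most $CM$ steps. This argument uses \eqref{eq:stepk} only when $M\ge T$. In that case $\gamma\le\Delta^t/(4D^2\K(\Delta^t))$, so it is valid under Assumption~\ref{as:hess} as well. \qed

\subsection{Proof of Corollary~\ref{cor:price}}

Let $U:=T_2/T_1^2$ and $P_0:=\max\{1,U\}^\alpha$.

For the upper bound, run Algorithm~\ref{alg} with $n=P_0T_1$. If $T_1\le T\le n$, then $\F(T)\subseteq\F(n)$, so $\tau\le Cn\le CP_0T$. If $n\le T\le T_2$, then
\[
T/n^2\le U/P_0^2\le P_0^{1/\alpha-2}=P_0^{1/(\rho-1)},
\]
and Theorem~\ref{thm:upper}(a) again gives $\tau\le CP_0T$. This bound is deterministic and holds in every norm.

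For the lower bound we may assume $U\ge1$. Suppose a scheduler achieves the factor $P\ge1$. Since $\fe\in\F(T_1)$, Markov's inequality gives \eqref{eq:fast} with $n=\lceil2PT_1\rceil$, and $\kappa\le n\le3PT_1$. If $T_2$ is below the threshold $Cn^2$ of Theorem~\ref{thm:lower}, then $P\ge cU^{1/2}\ge cU^\alpha$. Otherwise, for $d\ge CT_2^\rho$, that theorem gives
\[
PT_2\ge cT_2\Bigl(\frac{U}{9P^2}\Bigr)^{\rho-1}.
\]
Thus $P^{2\rho-1}\ge cU^{\rho-1}$. \qed

\subsection{Proof of Corollary~\ref{cor:peak}}

Let
\[
A:=\frac{D}{8\,\mathrm{lr}}=\min_{\eps\le s\le\Delta^0}\frac{D^2\K(s)}s .
\]
Evaluating at $s=\Delta^0$ and using $\ln\kappa>1/2$ gives $A\le2T^\star$. Evaluating at the minimizing $s$ gives $D^2K_0\le A\Delta^0$, $D^2K_1\le A$ and $D^2K_\rho\le A\eps^{1-\rho}$. As $\rho\le2$,
\begin{equation}\label{eq:A}
A/2\le T^\star\le A(\kappa+\ln\kappa+\kappa^{\rho-1})\le3A\kappa .
\end{equation}
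The condition on the peak says that $A\in[A_0,RA_0]$, where $A_0:=D/(8\bar\eta)$.

For (a), set $T_1=180\max\{\kappa,A_0\}$ and $T_2=RT_1^2$. By \eqref{eq:A} and $T^\star\ge\kappa/2$, we have $T_1/360\le T^\star\le T_2$. Apply the upper bound from the proof of Corollary~\ref{cor:price} with $T=\max\{T_1,T^\star\}$.

For (b), we have $\kappa=2$ and $A_0=60$, and we may assume $R\ge12$. Let $T\in[360,30R]$ and $f\in\F(T)$. Increase $K_0$ until $T^\star=T$. By \eqref{eq:A}, the resulting constants have $A\in[60,60R]$, so the assumed guarantee gives $\mathbb E\tau(f)\le PT$. The lower bound of Corollary~\ref{cor:price} on $[360,30R]$ now gives $P\ge cR^\alpha$. \qed

\subsection{The Hard Instances without Weight Decay}\label{app:nodecay}

We check that a tuned schedule with $\lambda=0$ solves all three hard instances in $O(T^\star)$ steps. In each construction, $r$ is supported where $f\ge B/2\ge5$. Near any point with $f\le4$ we thus have $f=\phi(\xi)+\phi(y)+w$.

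Let $\partial_e$ be the derivative along $e=(1,\dots,1,2)$. Then $\partial_e\xi=0$ and $\partial_ey=\partial_es_i=1$. Convexity gives $\phi(z)\le z\phi'(z)\le5\phi'(z)$ whenever $\phi(z)\le4$. On $\{f\le4\}$ we also have $w\le5\,\partial_ew$. For $w=yF(y)$ this follows from $y\le5$ and $\partial_ew\ge F$. For $w=B\phi(\hat\ell)$ it follows from $\partial_ew=B\phi'(\hat\ell)/h$. Consequently,
\[
f\le5\,\partial_vf+5\,\partial_ef\le15\|\nabla f\|_1\qquad\text{on }\{f\le4\}.
\]
Take $g^t=\nabla f(x^t)$ and $\eta^t=\Delta^t/(15\K(\Delta^t))$, which has the form used in Theorem~1 of \citet{source}. By induction,
\[
\Delta^{t+1}\le\Delta^t-\eta^t\|\nabla f(x^t)\|_1+\tfrac12\K(\Delta^t)(\eta^t)^2
\le\Delta^t-\frac{(\Delta^t)^2}{450\,\K(\Delta^t)} .
\]
For the instance of Theorem~\ref{thm:hessian}, the first inequality follows from the first-return argument in Lemma~\ref{lem:step}. Lemma~\ref{lem:count} now gives $\tau(f)\le CT^\star$.

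\end{document}
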